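# A Square-Root Barrier for Equilibria on Equidistant Bid Grids in First-Price Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium solvers for auctions often restrict bids to a grid of step $\delta$. For single-object auctions with private values, Bichler, Fichtl, and Oberlechner showed that this adds only $O(\delta)$ to the gain from deviating. We ask what remains of this guarantee in combinatorial auctions with private values, where each bidder places XOR bids on a fixed list of bundles and the seller always selects a bid-maximizing allocation.

Our main result is a lower bound. There is a first-price auction with two bidders, independent values, and $O(\log(1/\delta))$ items in which *every* strategy profile on the equidistant grid lets some bidder gain $\Omega(\sqrt\delta)$. This holds for every tie-breaking rule, even one that is tailored to the prior and reads all bids.

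We also prove a matching upper bound. At an exact equilibrium on the bid grid, a bidder with $N$ bundles gains $O(\min\{N\delta,\sqrt\delta\})$, and neither term can be improved. The upper bound extends to the nearest-VCG and nearest-bid rules, with constants depending on the number of bidders. It fails for the nearest-zero rule: under uniform tie-breaking, one fixed auction with three items has exact equilibria on arbitrarily fine grids at which a bidder gains a constant.

*Key words:* combinatorial auctions, Bayes-Nash equilibrium, discretization, lower bounds

## 1. Introduction

Bayes-Nash equilibria (BNE) of combinatorial auctions are seldom available in closed form, so most of what is known about them is numerical. A natural method is to replace types and bids by finite grids and solve the resulting finite game. Bichler, Fichtl, and Oberlechner (2022) do this with simultaneous online dual averaging (SODA). They justify the method by an approximation theorem: an $\varepsilon$-BNE of the discretized game induces an $(\varepsilon+O(\delta+\delta_\tau))$-BNE of the continuous game, where $\delta$ and $\delta_\tau$ measure the coarseness of the bid and type grids.

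Their theorem concerns a single object. Their experiments also include combinatorial auctions with first-price payments and with three core-selecting rules: nearest-VCG, nearest-bid, and nearest-zero. This paper asks how far the theorem extends to those formats.

With a single object, a bidder can imitate any bid by moving to a neighboring grid point. With several bundles, her bids also determine *which* bundle she receives. In the continuous game she can rank her bundles through arbitrarily small differences between her bids. On a grid, each additional rank costs $\delta$. We show that this cost cannot be avoided and determine its worst-case size.

Throughout, values are private, each bidder bids on a fixed list of bundles, and the seller selects a bid-maximizing allocation. We prove three results.

1. **An upper bound (Theorem 1).** Suppose that the prior has a Lipschitz density with respect to its marginals, as in the single-object theorem. Under first-price payments, the bid grid adds at most $4\min\{N\delta,\sqrt\delta\}$ to the gain of a bidder with $N$ bundles. The same rate holds for nearest-VCG and nearest-bid payments, with a constant depending only on the number of bidders.

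2. **A matching lower bound (Theorem 2).** For each $K\ge2$ there is a two-bidder first-price auction with independent values and $O(\log K)$ items with the following property. In every profile on the equidistant grid, and under every tie-breaking rule, some bidder gains $\Omega(\min\{K\delta,1/K\})$. The worst-case error therefore grows exponentially with the number of items until it reaches order $\sqrt\delta$.

3. **A rule for which the approximation fails (Theorem 3).** Under nearest-zero payments and uniform tie-breaking, a fixed auction with three bidders has exact grid equilibria whose error does not tend to zero.

The second result is the main one. It covers all profiles on the grid, so no choice of algorithm or equilibrium avoids it. In the worst case, accuracy $\varepsilon$ requires $\Theta(\varepsilon^{-2})$ equidistant bid levels per bundle, whereas $O(\varepsilon^{-1})$ levels suffice for a single object.

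Section 2 reviews related work. Section 3 introduces the model and the upper bound, and Section 4 presents the lower bounds. Section 5 discusses consequences and limitations, and Section 6 concludes. Complete proofs are in the appendices.

## 2. Related Literature

The question comes from work on discretized auction games. The proofs draw on pricing and on property testing.

### 2.1. Discretization of Auction Games

The closest result is Theorem 1 of Bichler et al. (2022), whose proof adapts an argument of Jackson and Swinkels (2005). Filos-Ratsikas et al. (2024) transfer equilibria between discrete and continuous values in single-object first-price auctions with a fixed bid set. Rasooly and Gavidia-Calderon (2021) show that discretization can change the structure of equilibria. Heymann (2026) shows that the tie-breaking rule on the grid can decide whether fictitious play converges. Jackson et al. (2002) explain how limits of grid equilibria can require tie-breaking that depends on private information.

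For combinatorial auctions, Bosshard et al. (2020) call the gap between a simplified game and the original one the *false precision problem*. They address it by verifying a computed profile numerically. Bosshard, Wang, and Seuken (2018) use discretized bids in an equilibrium algorithm for non-decreasing payment rules. These methods bound the error of the particular profile they compute. To our knowledge, the worst-case error of grid equilibria in combinatorial auctions has not been determined before.

### 2.2. Rounding and Nearly Sorted Sequences

The $\sqrt\delta$ term in our upper bound uses the "nudge and round" technique from pricing, which is usually attributed to Nisan. See Balcan et al. (2005) and Babaioff et al. (2017). Dütting et al. (2020) use the same kind of convex combination for contracts. We apply the technique to a bidder's deviation and identify payment rules for which it works.

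The lower bound uses cover-free families (Kautz and Singleton 1964) to keep the number of items logarithmic. Its counting lemma starts from an observation in monotonicity testing (Ergün et al. 2000): if two entries of a sequence are out of order, one of them is out of order with at least half of the entries between them.

## 3. Model and Upper Bound

### 3.1. Notation

There are $m$ items and a set $\mathcal I=\{1,\dots,n\}$ of bidders. Bidder $i$ has a fixed list $\mathcal K_i$ of $N_i\ge1$ nonempty bundles. Her private valuation $v_i$ and her bid $b_i$ lie in $[0,1]^{\mathcal K_i}$, and we put $v_i(\emptyset)=b_i(\emptyset)=0$.

An allocation $x$ consists of pairwise disjoint bundles $x_i\in\mathcal K_i\cup\{\emptyset\}$. It is *optimal* if it maximizes $\sum_i b_i(x_i)$. A *tie-breaking rule* is any measurable map from bid profiles to distributions over optimal allocations. *Uniform tie-breaking* selects all optimal allocations with equal probability.

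Bidder $i$ pays $p_i(b,x)\in[0,b_i(x_i)]$. Her utility is $U_i(v_i(x_i)-p_i(b,x))$, where $U_i$ is nondecreasing and 1-Lipschitz with $U_i(0)=0$. In our lower bounds all bidders are risk neutral, so that $U_i(t)=t$.

The *first-price* rule charges $p_i=b_i(x_i)$. To define the other rules, let $W(D)$ be the largest total bid attainable by the bidders in $D\subseteq\mathcal I$. The *VCG* rule charges $b_i(x_i)-W(\mathcal I)+W(\mathcal I\setminus\{i\})$. The *core* consists of the payment vectors with $0\le p_i\le b_i(x_i)$ and

$$
\sum_{i\in D}p_i\ \ge\ W(\mathcal I\setminus D)-\sum_{i\notin D}b_i(x_i)\qquad\text{for all }D\subseteq\mathcal I. \tag{1}
$$

Among the core vectors of minimum revenue, the *nearest-VCG*, *nearest-bid*, and *nearest-zero* rules choose the one closest in Euclidean distance to the VCG payments, the winning bids, and the origin, respectively.

A strategy $\sigma_i$ specifies a distribution $\sigma_i(\cdot\mid v_i)$ over bids for each type. Write $\tilde u_i$ for ex-ante expected utility. The *gain* of bidder $i$ in the continuous game $G$ is

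$$
\varepsilon_i(\sigma)=\sup_{\sigma_i'}\tilde u_i(\sigma_i',\sigma_{-i})-\tilde u_i(\sigma).
$$

The profile $\sigma$ is an $\varepsilon$-BNE if $\varepsilon_i(\sigma)\le\varepsilon$ for all $i$.

### 3.2. An Illustrative Example

The following calculation only motivates the rate. A bidder in a first-price auction values $K$ bundles at $1/K,2/K,\dots,1$. Her opponent leaves bundles $1,\dots,J$ available, where $J$ is uniformly distributed. If she bids $k\eta$ on bundle $k$ for a tiny $\eta>0$, she obtains the best available bundle almost for free.

Now restrict bids to multiples of $\delta$, and break ties in favor of the worse bundle. A complete ranking costs her about $K\delta/2$. Alternatively, she can form $d\ll K$ groups of consecutive bundles and use one bid level per group. She then pays about $d\delta/2$ and loses about $1/(2d)$ in value. The best of these choices loses an amount of order $\min\{K\delta,\sqrt\delta\}$.

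Two things keep this from being a lower bound. The opponent is not strategic, and a different tie-breaking rule would remove the loss. Theorem 2 overcomes both.

### 3.3. Discretization

A *bid grid of coarseness* $\delta\le1$ is a finite subset of $[0,1]$ that contains $0$ and $1$ and has gaps of at most $\delta$. For integer $1/\delta$, the *equidistant grid* is $B_\delta=\{0,\delta,2\delta,\dots,1\}$.

Types are discretized by measurable maps $\tau_i$ that take finitely many values in $[0,1]^{\mathcal K_i}$ and satisfy $\|v_i-\tau_i(v_i)\|_\infty\le\delta_\tau$. In the discretized game $G^d$, bidder $i$ has type $\tau_i(v_i)$ and all entries of her bid lie on the grid. A strategy $s_i$ in $G^d$ *induces* the strategy $\sigma_i(\cdot\mid v_i)=s_i(\cdot\mid\tau_i(v_i))$ in $G$.

If the type sets are already finite, we keep them, so that $\delta_\tau=0$. In that case we call an exact BNE of $G^d$ a *grid equilibrium*.

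### 3.4. Approximation via Discretization

We assume the same kind of regularity of the prior as Bichler et al. (2022).

**Assumption 1.** The prior has a density $f$ with respect to the product of its marginals $F_i$, and $f$ is $L_f$-Lipschitz in each $v_i$ in the supremum norm.

Independent values satisfy the assumption with $L_f=0$. The relevant property of a payment rule concerns the difference between a bidder's winning bid and her payment.

**Definition 1.** A payment rule has *$\Lambda$-Lipschitz surplus* if there are functions $\pi_i$ such that $p_i(b,x)=b_i(x_i)-\pi_i(b)$ for every optimal allocation $x$, and $\pi_i$ is $\Lambda$-Lipschitz in $b_i$ in the supremum norm.

Lemma 1 in Appendix A verifies this property for the following rules.

| Payment rule | $\Lambda$ |
|---|---|
| First-price | $0$ |
| VCG | $1$ |
| Nearest-VCG, nearest-bid | depends only on $n$ |
| Nearest-zero, if every list contains a single bundle | depends only on $n$ |

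**Theorem 1.** *Suppose that Assumption 1 holds and the payment rule has $\Lambda$-Lipschitz surplus. Fix any tie-breaking rule. If $s$ is an $\varepsilon$-BNE of $G^d$, then the induced profile $\sigma$ satisfies*

$$
\varepsilon_i(\sigma)\ \le\ \varepsilon+(4+3\Lambda)\min\{N_i\delta,\sqrt\delta\}+2(1+L_f)\delta_\tau
\qquad\text{for every bidder } i.
$$

The proof converts an arbitrary deviation into one on the grid. Rounding it directly could switch the bidder from a profitable bundle to an unprofitable one. We therefore first move each bid slightly toward the corresponding value, in a way that favors bundles with higher profit margins. After rounding, the bundle she receives has almost as high a margin as before. Lipschitz surplus turns this comparison of margins into a comparison of utilities.

## 4. Lower Bounds

### 4.1. First-Price Combinatorial Auctions

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every integer $K\ge2$ there is a first-price auction $G_K$ with two risk-neutral bidders, finitely many independent private types, $\lceil24\ln(2K)\rceil+4$ items, and lists of sizes $N_1=2K+2$ and $N_2=K^2+2$, such that*

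$$
\max\{\varepsilon_1(\sigma),\varepsilon_2(\sigma)\}\ \ge\ c\min\{K\delta,\,1/K\}
$$

*for every tie-breaking rule, every equidistant grid $B_\delta$, and every strategy profile $\sigma$ whose bids lie in $B_\delta$.*

The auction $G_K$ is fixed before the step size and the tie-breaking rule are chosen. The profile may be mixed and may use dominated bids.

The idea of the proof is as follows. One kind of bidder, the *chooser*, wants one of $2K$ bundles, which are arranged in two rows and $K$ columns. Her values increase along each row. Her preference within each column is a private random bit. The opposing *blocker* leaves a random pair of these bundles available. Auxiliary types force this pattern to arise in every approximate equilibrium.

Off the grid, the chooser can obtain the better bundle of the pair almost for free. To do nearly as well on the grid, she must keep her bids small and nearly sorted along each row. A counting lemma shows that there are too few such bid vectors to convey $K$ private bits. Hence every tie-breaking rule errs in many columns.

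Together, Theorems 1 and 2 determine the worst-case error.

**Corollary 1.** *Consider first-price auctions with risk-neutral bidders, finitely many independent private types, and equidistant grids. Let $N$, $m$, $1/\delta$, and $1/\varepsilon$ be sufficiently large.*

*(a) The worst-case gain at a grid equilibrium, for a bidder with at most $N$ bundles, is $\Theta(\min\{N\delta,\sqrt\delta\})$.*

*(b) With $m$ items, the worst-case gain at a grid equilibrium is $\Omega(\min\{e^{m/24}\delta,\sqrt\delta\})$ and $O(\min\{2^m\delta,\sqrt\delta\})$.*

*(c) A grid with $O(\varepsilon^{-2})$ points makes every grid equilibrium an $\varepsilon$-BNE. Conversely, there is an auction with $O(\log(1/\varepsilon))$ items in which a grid needs $\Omega(\varepsilon^{-2})$ points to support any $\varepsilon$-BNE.*

*The lower bounds hold for every tie-breaking rule.*

Finiteness of the type sets is not essential for Theorem 2. Add independent private noise of size at most $\eta$ to the values, with $\eta$ small enough that the original types remain distinguishable. The noise acts as private randomization and changes each payoff by at most $\eta$. The lower bound thus decreases by at most $2\eta$, and the prior can be made atomless.

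### 4.2. Core-Selecting Auctions with the Nearest-Zero Rule

The nearest-zero rule satisfies Theorem 1 when each bidder bids on one bundle, as in the local-local-global model. With several bundles per bidder, its surplus can jump when one optimal allocation replaces another. The approximation can then fail altogether.

**Theorem 3.** *There is a nearest-zero auction with three items, three risk-neutral bidders, finitely many independent private types, and uniform tie-breaking with the following property. Whenever $1/\delta$ is a multiple of $25$, there is a pure grid equilibrium $\sigma$ on $B_\delta$ in which no bid exceeds the corresponding value and $\varepsilon_1(\sigma)\ge1/100$.*

In the example, bidder 1 bids on two items. Because of the jump in the surplus, she prefers the first item against one type of an opponent and the second item against the other type. The thresholds at which her allocation switches against these two types are one grid step apart. Only a bid strictly between them always gives her the preferred item.

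## 5. Discussion

### 5.1. Certificates and Scalability

An advantage of discretization is that a bidder's gain in the finite game can be computed exactly. Under the assumptions of Theorem 1, this number also certifies an approximate equilibrium of the continuous combinatorial auction. For the nearest-zero rule, even a gain of zero on an arbitrarily fine grid is not enough. Deviations off the grid must be checked separately.

With few bundles, the error in Theorem 1 is linear in $\delta$, as it is for a single object. With many bundles, Corollary 1 shows a cost beyond the dimension of the bid space: each coordinate also needs a finer grid. This applies to every solver whose output lies on an equidistant grid, including those that never enumerate all bid vectors.

### 5.2. Limitations

The square-root rate is a worst case over auctions. For each fixed first-price auction, Theorem 1 gives a linear bound as $\delta\to0$. The constant $c$ that our proof yields is very small, and we have not optimized it.

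Theorem 2 concerns equidistant grids and the specified lists of bundles. It does not cover nonuniform grids adapted to the prior, or bids on additional bundles. Theorem 3 exhibits one bad equilibrium on each grid and does not claim that all grid equilibria are bad. Finally, our seller always implements an optimal allocation. The convention that nobody wins at a tie, used in the experiments of Bichler et al. (2022), is outside this model.

## 6. Conclusions

The linear approximation guarantee for single-object auctions does not hold uniformly over combinatorial auctions. Under first-price payments, the worst-case rate for a bidder with $N$ bundles is $\min\{N\delta,\sqrt\delta\}$. Logarithmically many items suffice to reach the square-root regime, and no choice among optimal allocations avoids it. The core-selecting rules differ from one another: nearest-VCG and nearest-bid payments admit an approximation theorem, while nearest-zero payments in general do not. The best rate for grids adapted to the prior remains open, as does the tightness of Theorem 1 for the nearest-VCG and nearest-bid rules.

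## Appendix A. Proof of Theorem 1

**Lemma 1.** *The payment rules in the table of Section 3.4 have Lipschitz surplus with the stated constants.*

**Proof.** For first-price payments, $\pi_i=0$. For VCG payments, $\pi_i=W(\mathcal I)-W(\mathcal I\setminus\{i\})$, which is 1-Lipschitz in $b_i$.

For the other rules put $\omega_D=W(\mathcal I)-W(\mathcal I\setminus D)\ge0$. In the variables $\pi_i=b_i(x_i)-p_i$, the core is

$$
\Pi(\omega)=\Big\{\pi\in\mathbb R^n_{\ge0}:\ \sum_{i\in D}\pi_i\le\omega_D\ \text{ for all } D\Big\}.
$$

The constraint $p_i\ge0$ is implied, because $\omega_{\{i\}}\le b_i(x_i)$. In particular, $\Pi(\omega)$ does not depend on the optimal allocation $x$.

For arbitrary $\omega\ge0$ and $y\in\mathbb R^n$, let $\pi(\omega,y)$ be the point closest to $y$ among the maximizers of $\sum_i\pi_i$ over $\Pi(\omega)$. This point is determined by a linear program followed by a strictly convex quadratic program. Once a pattern of complementary slackness is fixed in both programs, their optimality conditions are linear in the parameters, solutions, and multipliers. Hence the graph of $\pi(\cdot,\cdot)$ is a finite union of polyhedra.

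The map is single-valued, so it is affine on each of finitely many closed polyhedra covering its convex domain. It is therefore Lipschitz. The map, and thus its Lipschitz constant, depends only on $n$.

Each $\omega_D$ is 2-Lipschitz in $b_i$. The nearest-VCG rule uses $y_j=\omega_{\{j\}}$, and the nearest-bid rule uses $y=0$. This proves the claim for these two rules.

The nearest-zero rule uses $y_j=b_j(x_j)$. If every list contains one bundle, we may instead take $y_j$ to be bidder $j$'s only bid. Indeed, a loser has $\omega_{\{j\}}=0$ and hence $\pi_j=0$ throughout $\Pi(\omega)$, so her coordinate of $y$ does not affect the minimizer. This choice of $y$ is Lipschitz in the bids and independent of $x$. ∎

**Lemma 2.** *Suppose that the payment rule has $\Lambda$-Lipschitz surplus, and put $\Delta=(4+3\Lambda)\min\{N_i\delta,\sqrt\delta\}$. There is a measurable map from pairs $(v_i,b_i)$ to grid bids $b_i'$ with the following property. For every $b_{-i}$, every allocation $x$ optimal at $b=(b_i,b_{-i})$, and every allocation $x'$ optimal at $b'=(b_i',b_{-i})$,*

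$$
v_i(x_i')-p_i(b',x')\ \ge\ v_i(x_i)-p_i(b,x)-\Delta .
$$

**Proof.** For $S\in\mathcal K_i\cup\{\emptyset\}$ let $\mu(S)=v_i(S)-b_i(S)$. Let $\gamma>0$, and let $\phi$ be a nondecreasing function such that $\phi(t)$ lies between $0$ and $t$ and

$$
\phi(\mu(S))-\phi(\mu(S)-\gamma)\ge\delta\qquad\text{for all }S. \tag{2}
$$

The number $b_i(S)+\phi(\mu(S))$ lies between $b_i(S)$ and $v_i(S)$, hence in $[0,1]$. Round it down to the grid to obtain $b_i'(S)$. The change $e=b_i'-b_i$ satisfies

$$
\phi(\mu(S))-\delta<e(S)\le\phi(\mu(S))
$$

for all $S$, including $S=\emptyset$.

Adding the optimality inequalities for $x$ and $x'$ gives $e(x_i')\ge e(x_i)$. If $\mu(x_i')\le\mu(x_i)-\gamma$, then (2) would give

$$
e(x_i')\le\phi(\mu(x_i))-\delta<e(x_i),
$$

a contradiction. Hence $\mu(x_i')>\mu(x_i)-\gamma$, and

$$
\begin{aligned}
v_i(x_i')-p_i(b',x')&=\mu(x_i')-e(x_i')+\pi_i(b')\\
&\ge v_i(x_i)-p_i(b,x)-\gamma-(1+\Lambda)\|e\|_\infty .
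\end{aligned}
$$

We use the better of two choices of $\phi$ and $\gamma$.

- Take $\phi(t)=\sqrt\delta\,t$ and $\gamma=\sqrt\delta$. Then $\|e\|_\infty\le2\sqrt\delta$, and the loss is at most $(3+2\Lambda)\sqrt\delta$.
- Take $\gamma=\delta$ and $\phi(t)=\int_0^t\mathbf 1_E$, where $E=\bigcup_S[\mu(S)-\delta,\mu(S)]$. The set $E$ has measure at most $(N_i+1)\delta$. Hence $\|e\|_\infty\le(N_i+2)\delta\le3N_i\delta$, and the loss is at most $(4+3\Lambda)N_i\delta$.

Both choices satisfy (2), and both constructions are measurable. ∎

**Proof of Theorem 1.** Let $u_i(b,v_i)$ be bidder $i$'s utility averaged over tie-breaking. It is bounded by $1$ in absolute value and is 1-Lipschitz in $v_i$.

Fix a deviation $\sigma_i'$ in $G$. Apply Lemma 2 to each of its bids. This gives a strategy $\rho$ in $G$ that uses only grid bids and satisfies

$$
\tilde u_i(\sigma_i',\sigma_{-i})\le\tilde u_i(\rho,\sigma_{-i})+\Delta .
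$$

For a strategy $\rho'$ and a density $f'$, define

$$
\Psi(\rho',f')=\int u_i(b,\tau_i(v_i))\,\rho'(db_i\mid v_i)\,\sigma_{-i}(db_{-i}\mid v_{-i})\,f'(v)\,dF_1\cdots dF_n .
$$

Obtain $\bar\rho$ and $\bar f$ from $\rho$ and $f$ by averaging over $v_i$, with respect to $F_i$, within each cell of $\tau_i$. Cells have diameter at most $2\delta_\tau$, so $|f-\bar f|\le2L_f\delta_\tau$. Therefore

$$
\tilde u_i(\rho,\sigma_{-i})\le\Psi(\rho,f)+\delta_\tau\le\Psi(\rho,\bar f)+(1+2L_f)\delta_\tau .
$$

Moreover, $\Psi(\rho,\bar f)=\Psi(\bar\rho,\bar f)=\Psi(\bar\rho,f)$. In each equality, all factors other than the one being averaged are constant on the cells of $\tau_i$.

The number $\Psi(\bar\rho,f)$ is the payoff of a feasible deviation in $G^d$, and $\Psi(\sigma_i,f)$ is bidder $i$'s payoff at $s$. Since $s$ is an $\varepsilon$-BNE,

$$
\Psi(\bar\rho,f)\le\Psi(\sigma_i,f)+\varepsilon\le\tilde u_i(\sigma)+\delta_\tau+\varepsilon .
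$$

Combining these inequalities proves the theorem. ∎

## Appendix B. Proof of Theorem 2

### B.1. The Auction

A *label* is a pair $\ell=(k,r)$ with column $k\in\{1,\dots,K\}$ and row $r\in\{0,1\}$. Let $Y$ be a set of $\lceil24\ln(2K)\rceil$ items. Choose bundles $S_\ell\subseteq Y$ such that

$$
S_\ell\not\subseteq S_{\ell'}\cup S_{\ell''}\qquad\text{for all distinct labels }\ell,\ell',\ell''. \tag{3}
$$

Such bundles exist. For independent uniformly random subsets of $Y$, a given triple violates (3) with probability $(7/8)^{|Y|}<(2K)^{-3}$, and there are fewer than $(2K)^3$ triples.

A *column pair* is a set $\{(k,0),(k,1)\}$. A *row pair* is a set $\{(j,r),(k,r)\}$ with $j<k$. There are $K^2$ pairs in total. We draw a random pair $P$ as follows. Each column pair has probability $1/(2K)$. The remaining probability $1/2$ is divided among the row pairs in proportion to $(k-j)^{-3/2}$. Since $\sum_{d\ge1}d^{-3/2}<3$,

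$$
\Pr\big(P=\{(j,r),(k,r)\}\big)\ \ge\ \frac{(k-j)^{-3/2}}{12K}. \tag{4}
$$

Add four items $w_1,w_2,z,z'$, and put

$$
Z=\{z,z'\},\qquad T_P=\{z\}\cup\Big(Y\setminus\bigcup_{\ell\in P}S_\ell\Big).
$$

Bidder 1's list consists of $\{w_1\}$, $\{z\}$, and all $S_\ell$. Bidder 2's list consists of $\{w_2\}$, $Z$, and all $T_P$. By (3), the conflicts between the two lists are exactly the following:

- $\{z\}$ conflicts with $Z$ and with every $T_P$;
- $S_\ell$ conflicts with $T_P$ if and only if $\ell\notin P$.

Let $h=10^{-3}$ and $\kappa=h^2$. The bidders draw their types independently according to the following table. All values not shown are zero.

| Probability | Bidder 1 | Bidder 2 |
|---|---|---|
| $3/5$ | *idle*: value $1$ for $\{w_1\}$ | *idle*: value $1$ for $\{w_2\}$ |
| $1/5$ | *rival*: value $h$ for $\{z\}$ | *rival*: value $h$ for $Z$ |
| $1/5$ | *chooser*: valuation $v_\xi$ | *blocker*: value $1$ for $T_P$ |

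A blocker privately draws $P$. A chooser privately draws $\xi$ uniformly from $\{0,1\}^K$, and her values are

$$
v_\xi(S_{(k,r)})=\frac{\kappa}{2K}\big(2k-1+\mathbf 1[r=\xi_k]\big).
$$

Her largest value is $\kappa$. No bundle in a list contains another bundle in that list, so these valuations are consistent with free disposal.

### B.2. Behavior in an Approximate Equilibrium

Fix a tie-breaking rule and an $\varepsilon$-BNE $\sigma$ of the continuous game whose bids lie in $B_\delta$. Constants in $O(\cdot)$ are absolute. They may depend on $h$, but not on $K$, $\delta$, $\sigma$, or the tie-breaking rule.

Let $M_i=\max_S b_i(S)$. When a chooser meets a blocker, put $v^*=\max_{\ell\in P}v_\xi(S_\ell)$. Let $Q$ be the chooser's bundle if the blocker wins $T_P$, and let $Q=\emptyset$ otherwise. Then $Q$ is disjoint from $T_P$, so $v_\xi(Q)\le v^*$.

**Lemma 3.** *Conditional on a chooser meeting a blocker,*

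$$
\mathbb E[M_1]=O(\varepsilon)\qquad\text{and}\qquad\mathbb E[v^*-v_\xi(Q)]=O(\varepsilon).
$$

**Proof.** Both expectations are at most $1$, so we may assume that $\varepsilon$ is below a suitable absolute constant.

Call a bid of bidder $i$ *quiet* if $b_i(\{w_i\})=M_i$. The *single bid* $t$ on $T$ offers $t$ for $T$ and zero for all other bundles. The following facts hold for every tie-breaking rule.

**(F1)** Against a quiet bid, bidder $i$ receives a bundle, possibly empty, on which she bids $M_i$. This is because the total $M_1+M_2$ is attainable.

**(F2)** A single bid $t>0$ on $T$ surely wins $T$ if the opponent's bid is quiet or satisfies $M_{-i}<t$. The first case follows from (F1). In the second case, any allocation that withholds $T$ has total at most $M_{-i}$.

**(F3)** Suppose that some optimal allocation $x$ at $(b_i,b_{-i})$ gives $T$ to bidder $i$. Then any single bid $t>b_i(T)$ on $T$ surely wins $T$ against $b_{-i}$. Indeed,

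$$
t+b_{-i}(x_{-i})>b_i(T)+b_{-i}(x_{-i})\ge M_{-i}.
$$

If $T=T_P$, the single bid $t$ on $Z$ surely wins as well, since every bundle of bidder 1 that is compatible with $T_P$ is compatible with $Z$.

The *regret* of a bid for a given type is the supremum of that type's payoffs against $\sigma_{-i}$ minus the payoff of the bid. Regret is nonnegative and has expectation at most $\varepsilon$. Conditional on any role in the table, its expectation is at most $5\varepsilon$. In particular, bids whose regret exceeds a positive absolute constant occur with probability $O(\varepsilon)$.

*Step 1: The highest bid is almost always on a profitable bundle.*

An idle bidder always wins $\{w_i\}$ with an arbitrarily small positive single bid. Under $\sigma$, she therefore misses it with probability $O(\varepsilon)$. Thus, when both bidders are idle, the allocation is $(\{w_1\},\{w_2\})$ with probability $1-O(\varepsilon)$. This allocation is optimal only if both bids are quiet. By independence, an idle bidder's bid is quiet with probability $1-O(\varepsilon)$.

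Each bidder consequently faces a quiet bid with probability at least $3/5-O(\varepsilon)\ge1/2$. By (F1),

$$
\text{the expected payment of any bid is at least } M_i/2. \tag{5}
$$

Call a bid *regular* for the type $v_i$ if $b_i(S)=M_i<v_i(S)$ for some bundle $S$. Let $V\ge\kappa$ be the type's largest value. By (F2), the supremum of her payoffs is at least $V(3/5-O(\varepsilon))$. By (F1), an irregular bid earns at most zero against quiet bids, so its payoff is at most $V(2/5+O(\varepsilon))$. Its regret is thus at least $\kappa/10$. Hence bids are regular with probability $1-O(\varepsilon)$.

For every type other than a chooser, a regular bid is highest on the desired bundle. Regular bids of idle bidders are therefore quiet. Regular bids of rivals have $M_i<h$, and those of choosers have $M_1<\kappa$.

*Step 2: With probability $1-O(\varepsilon)$, a blocker's bid satisfies*

$$
\kappa<b_2(T_P)\le1/2. \tag{6}
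$$

By (F2), the single bid $h$ on $T_P$ wins against every regular bid of bidder 1. Each blocker can thus earn at least $1-h-O(\varepsilon)$. It follows that bids with $b_2(T_P)>1/2$ have probability $O(\varepsilon)$, and that

$$
\Pr(\text{bidder 2 misses }T_P\mid\text{blocker})\le h+O(\varepsilon). \tag{7}
$$

We claim that, for every pair $P$, no bid with $b_2(T_P)\le\kappa$ wins $T_P$ against $\sigma_1$ with probability at least $1-2h$.

Suppose that such a bid exists. By (F3), the single bid $2\kappa$ on $Z$ then wins with probability at least $1-2h$. Bidder 2's rival type can therefore earn at least

$$
(h-2\kappa)(1-2h)\ge h-4h^2 .
$$

Comparing this with his payoff under $\sigma$ and using (5), we obtain, conditional on bidder 2 being a rival,

$$
h\Pr(\text{he misses }Z)+\tfrac12\mathbb E[M_2]\le4h^2+5\varepsilon .
$$

So this type misses $Z$ with probability at most $4h+O(\varepsilon)$. By Markov's inequality, he has $M_2\ge h/10$ with probability at most $80h+O(\varepsilon)$.

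Now consider bidder 1's rival type. She can receive $\{z\}$ only if bidder 2 is idle, or if he is not idle and misses his desired bundle. By (7) and the preceding bound, the second event has unconditional probability at most $(h+4h)/5+O(\varepsilon)$. Conditional on her being a rival, its probability is at most $5h+O(\varepsilon)$. Her payoff under $\sigma$ is therefore at most

$$
h\,(3/5+5h)+O(\varepsilon)=0.605\,h+O(\varepsilon).
$$

By (F2), the single bid $h/10$ on $\{z\}$ earns her at least

$$
\frac{9h}{10}\Big(\frac35+\frac{1-80h}{5}\Big)-O(\varepsilon)=0.7056\,h-O(\varepsilon).
$$

For small $\varepsilon$, the difference exceeds $5\varepsilon$. This contradiction proves the claim.

By the claim, a blocker's bid with $b_2(T_P)\le\kappa$ earns less than $1-2h$ and has regret at least $h-O(\varepsilon)\ge h/2$. Such bids have probability $O(\varepsilon)$, which completes Step 2.

*Step 3: Against a chooser, a blocker wins $T_P$ with probability $1-O(\varepsilon)$.*

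Let the blocker replace each bid satisfying (6) by the single bid $b_2(T_P)+\eta$ on $T_P$, where $\eta>0$ is arbitrarily small. His other bundles are worthless, and the new bid never yields a negative payoff. By (F3), he loses at most $\eta$ in every realization.

Against a regular bid of a chooser, the new bid surely wins, by (F2). Whenever the original bid failed to win $T_P$ in this situation, he gains at least $1/2-\eta$. Letting $\eta\to0$ shows that such failures have probability $O(\varepsilon)$. Irregular bids and violations of (6) also have probability $O(\varepsilon)$.

*Step 4: The chooser's deviation.*

Let the chooser bid $\eta v_\xi$ with $0<\eta<\delta$. All her bids are below $\delta$, while bidder 2's bids are multiples of $\delta$. Every optimal allocation therefore gives bidder 2 a bundle, possibly empty, on which he bids $M_2$. Subject to this, it maximizes the chooser's value.

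Against a regular bid of an idle bidder or a rival, she obtains value $\kappa$. Against a regular bid of a blocker, she obtains at least $v^*$. She pays at most $\eta$. Letting $\eta\to0$ and averaging over $\xi$, the supremum of her payoffs is at least

$$
\tfrac45\kappa+\tfrac15\mathbb E[v^*]-O(\varepsilon).
$$

By Step 3 and (5), her average payoff under $\sigma$ is at most

$$
\tfrac45\kappa+\tfrac15\mathbb E[v_\xi(Q)]-\tfrac12\mathbb E[M_1]+O(\varepsilon).
$$

Her expected regret is at most $5\varepsilon$. Hence

$$
\tfrac15\mathbb E[v^*-v_\xi(Q)]+\tfrac12\mathbb E[M_1]=O(\varepsilon),
$$

and both terms are nonnegative. ∎

### B.3. Counting Nearly Sorted Sequences

For a sequence $a=(a_1,\dots,a_K)$ of nonnegative integers, call two indices $j<k$ *inverted* if $a_j>a_k$. Put

$$
\operatorname{Inv}(a)=\sum_{j<k,\ a_j>a_k}(k-j)^{-1/2}.
$$

**Lemma 4.** *For every $\lambda>0$,*

$$
\sum_{a\in\mathbb Z_{\ge0}^K}e^{-\lambda(\max_k a_k+4\operatorname{Inv}(a))}\le H(\lambda)^K,
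\qquad\text{where}\quad
H(\lambda)=\frac{\sum_{d\ge0}(2d+1)e^{-\lambda\sqrt d}}{1-e^{-\lambda}} .
$$

*Moreover, $H(\lambda)\to1$ as $\lambda\to\infty$.*

**Proof.** Order the indices by their entries, breaking ties by index, and call this order $\prec$. Two indices are inverted exactly when $\prec$ disagrees with their natural order. The sequence $a$ is determined by $\prec$ and by its nondecreasing rearrangement. The quantity $\operatorname{Inv}(a)$ depends only on the former, and $\max_k a_k$ only on the latter. We bound the two corresponding sums separately.

A nondecreasing sequence is specified by $K$ nonnegative increments, whose sum is its maximum. The sum of $e^{-\lambda\max_k a_k}$ over these sequences is therefore $(1-e^{-\lambda})^{-K}$.

Now fix $\prec$. For each index $j$, let $d_j$ be the largest integer $d\ge0$ such that at least $d/2$ indices within distance $d$ of $j$ are inverted with $j$. The inversions involving $j$ contribute at least $\sqrt{d_j}/2$ to $\operatorname{Inv}$. Each inversion involves two indices, so

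$$
\sum_j\sqrt{d_j}\le4\operatorname{Inv}. \tag{8}
$$

Suppose that $j<k$ are inverted. Every index strictly between them is inverted with $j$ or with $k$. Counting the pair itself once for each endpoint, the two endpoints have at least $k-j+1$ inversions in total within the interval $[j,k]$. One of them has at least half of these. Thus

$$
k-j\le\max\{d_j,d_k\}\qquad\text{for every inverted pair } j<k. \tag{9}
$$

Given the vector $(d_1,\dots,d_K)$, we build $\prec$ by inserting the indices in a fixed order of nondecreasing $d_j$. By (9), when $j$ is inserted, it can be inverted only with previously inserted indices within distance $d_j$. There are at most $d_j$ such indices on each side. Its position among the inserted indices therefore differs from its natural position by at most $d_j$, which leaves at most $2d_j+1$ possibilities.

Hence at most $\prod_j(2d_j+1)$ orders share a given vector. By (8),

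$$
\sum_{\prec}e^{-4\lambda\operatorname{Inv}}
\le\sum_{d_1,\dots,d_K\ge0}\ \prod_j(2d_j+1)e^{-\lambda\sqrt{d_j}}
=\Big(\sum_{d\ge0}(2d+1)e^{-\lambda\sqrt d}\Big)^K .
$$

Multiplying the two bounds proves the inequality. The limit follows by dominated convergence. ∎

### B.4. Completing the Proof

**Proof of Theorem 2.** Let $\sigma$ use bids in $B_\delta$, and put $\varepsilon=\max_i\varepsilon_i(\sigma)$. All expectations below are conditional on a chooser meeting a blocker. The pair $P$ is then independent of $(\xi,b_1)$.

For a grid bid $b_1$ and a row $r$, let $a^r$ be the integer sequence with entries $a^r_k=b_1(S_{(k,r)})/\delta$. Put

$$
R(b_1)=\operatorname{Inv}(a^0)+\operatorname{Inv}(a^1).
$$

Let $q_{k,r}(b_1)$ be the probability that $Q=S_{(k,r)}$ when the bid $b_1$ meets a blocker whose pair is column $k$. This probability is taken over the blocker's bid and the tie-breaking. For fixed $b_1$, it does not depend on $\xi$. Define

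$$
\operatorname{Err}(b_1,\xi)=\sum_{k=1}^K\big(1-q_{k,\xi_k}(b_1)\big).
$$

*Both errors and inversions cost the chooser value.* If $P$ is column $k$ and $Q\ne S_{(k,\xi_k)}$, then $v^*-v_\xi(Q)\ge\kappa/(2K)$.

Suppose instead that $P=\{(j,r),(k,r)\}$ with $j<k$ and $a_j^r>a_k^r$. The allocation $(S_{(k,r)},T_P)$ is then not optimal, so $Q\ne S_{(k,r)}$. Hence

$$
v^*-v_\xi(Q)\ge\frac{\kappa\,(2(k-j)-1)}{2K}\ge\frac{\kappa\,(k-j)}{2K}.
$$

Each column pair has probability $1/(2K)$, and row pairs satisfy (4). Therefore

$$
\mathbb E[v^*-v_\xi(Q)]\ge\frac{\kappa}{24K^2}\,\mathbb E[\operatorname{Err}+R].
$$

Lemma 3 now gives

$$
\mathbb E[\operatorname{Err}+R]=O(K^2\varepsilon),\qquad\mathbb E[M_1/\delta]=O(\varepsilon/\delta). \tag{10}
$$

*These quantities cannot all be small.* Define

$$
\Phi(b_1)=\max_k a_k^0+\max_k a_k^1+4R(b_1)+\frac{b_1(\{w_1\})+b_1(\{z\})}{\delta}.
$$

The last term accounts for the two remaining bids, which the tie-breaking rule can also read. We have $\Phi\le4M_1/\delta+4R$. Applying Lemma 4 to both rows and summing over all grid bids gives

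$$
\sum_{b_1}e^{-\lambda\Phi(b_1)}\le H(\lambda)^{2K}(1-e^{-\lambda})^{-2}\le H(\lambda)^{3K}.
$$

For a fixed bid, $q_{k,0}+q_{k,1}\le1$. By convexity and monotonicity of the exponential,

$$
\tfrac12\big(e^{-(1-q_{k,0})}+e^{-(1-q_{k,1})}\big)\le\theta:=\tfrac12(1+e^{-1}).
$$

The bits of $\xi$ are independent and uniform, so $\mathbb E_\xi\,e^{-\operatorname{Err}(b_1,\xi)}\le\theta^K$ for every fixed $b_1$. Since $\theta<e^{-1/4}$, we can fix an absolute constant $\lambda$ with $H(\lambda)^3\theta\le e^{-1/4}$.

Let $X=\lambda\Phi(b_1)+\operatorname{Err}(b_1,\xi)$, evaluated at the chooser's actual random bid. This bid may depend on $\xi$ in any way. We apply Jensen's inequality and then bound the term of the actual bid by the sum over all grid bids:

$$
e^{-\mathbb EX}\le\mathbb E\,e^{-X}
\le\sum_{b_1}e^{-\lambda\Phi(b_1)}\,\mathbb E_\xi\,e^{-\operatorname{Err}(b_1,\xi)}
\le\big(H(\lambda)^3\theta\big)^K\le e^{-K/4}.
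$$

Thus $\mathbb EX\ge K/4$. On the other hand, (10) gives $\mathbb EX\le C\varepsilon(1/\delta+K^2)$ for an absolute constant $C$. We conclude that

$$
\varepsilon\ \ge\ \frac{K}{4C\,(1/\delta+K^2)}\ \ge\ \frac1{8C}\min\{K\delta,\,1/K\}. \qquad\blacksquare
$$

**Proof of Corollary 1.** All upper bounds follow from Theorem 1 with $\Lambda=\delta_\tau=0$ and $N_i\le2^m$. Grid equilibria exist because the discretized games are finite.

(a) Take $K=\min\{\lfloor N/2\rfloor-1,\lfloor\delta^{-1/2}\rfloor\}$. Then $N_1\le N$ and $K\delta\le1/K$. At any grid equilibrium of $G_K$, some bidder gains at least $cK\delta$. We show that this is bidder 1 once $K>1/c$.

Each type of bidder 2 has a positive value $V$ for only one bundle $T$. A deviation with $b_2(T)\ge V-\delta$ earns at most $\delta$, while bidding zero earns at least zero. Any other deviation can be replaced by the single bid on $T$ at the next grid point strictly above $b_2(T)$. This point is below $V$, and by (F3) the replacement loses at most $\delta$. Hence $\varepsilon_2(\sigma)\le\delta<cK\delta$.

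(b) Take $K=\min\{\lfloor e^{(m-5)/24}/2\rfloor,\lfloor\delta^{-1/2}\rfloor\}$. Then $G_K$ has at most $m$ items, and unused items can be added. Theorem 2 gives a gain of at least $cK\delta$.

(c) Take $K=\lfloor c/(2\varepsilon)\rfloor$, so that $c/K>\varepsilon$. If $B_\delta$ supports an $\varepsilon$-BNE of $G_K$, Theorem 2 forces $cK\delta\le\varepsilon$. Hence $\delta=O(\varepsilon^2)$. ∎

## Appendix C. Proof of Theorem 3

We multiply all amounts by $25$. In this appendix, bids lie in $[0,25]$ and $\delta$ denotes the rescaled step. Thus $1/\delta$ is a positive integer, all integers from $0$ to $25$ lie on the grid, and we must exhibit a gain of $1/4$.

The items are $A$, $B$, and $C$. Bidders 1 and 2 each have one type. Bidder 3 has two equally likely types. The table gives the auction and the proposed profile. No bid exceeds the corresponding value.

| Bidder | List | Values | Bids |
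|---|---|---|---|
| 1 | $A,\ B$ | $23,\ 20$ | $8,\ 4$ |
| 2 | $C$ | $20$ | $6$ |
| 3, low type | $A,\ B,\ ABC$ | $6,\ 2,\ 12$ | $5,\ 1,\ 11$ |
| 3, high type | $A,\ B,\ ABC$ | $6,\ 2,\ 16$ | $5+\delta,\ 1,\ 15$ |

Call an allocation a *split* if each bidder receives one item. At the proposed profile, the two splits tie against the low type. Against the high type, the unique optimal allocation is the split in which bidder 1 receives $B$.

**Payments.** Let bidder 3 submit his prescribed bids $(a,1,g)$, and let bidders 1 and 2 submit arbitrary bids $(y_A,y_B)$ and $y_C$. Suppose that a split is selected, with winning bids $\beta_1$, $\beta_2=y_C$, and $\beta_3$. Put $y=\max\{y_A,y_B\}$. Then

$$
W(\{1\})=y,\qquad W(\{2\})=y_C,\qquad W(\{3\})=g,
$$

$$
W(\{1,2\})=y+y_C,\quad W(\{1,3\})=\max\{\beta_1+\beta_3,\,g\},\quad W(\{2,3\})=\max\{a+y_C,\,g\}.
$$

Given $0\le p_i\le\beta_i$, the constraints (1) reduce to

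$$
p_3\ge y-\beta_1,\qquad p_1\ge a-\beta_3,\qquad p_1+p_2\ge g-\beta_3 .
$$

For both types and both possible values $\beta_3\in\{1,a\}$, we have $a-\beta_3\le(g-\beta_3)/2$. The nearest-zero rule therefore sets $p_3=y-\beta_1$ and divides $g-\beta_3$ between bidders 1 and 2 as equally as their winning bids permit. If one of these bids is below half of the amount, that bidder pays the bid and the other pays the remainder.

**Bidder 3 plays a best response.** Whatever he bids, (1) forces him to pay at least $4$ for $A$, at least $0$ for $B$, and at least $14$ for $ABC$. Neither type can earn more than $2$. By the payment formula, both types earn exactly $2$ at the proposed profile.

**Bidder 2 plays a best response on the grid.** Every bid $y_C\ge6$ leads to the same allocations and payments. He pays $6-\delta$ against the high type. Against the low type, he pays $5$ or $3$ with equal probability. His payoff is $15+\delta/2$.

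If $y_C\le6-\delta$, then giving $ABC$ to the high type is optimal, and at most one other allocation is optimal. Bidder 2 then wins with probability at most $1/2$ against the high type. His payoff is at most $\frac34\cdot20=15$.

**Bidder 1 plays a best response on the grid.** First suppose that $y_A\ge8+\delta$ or $y_B\ge4$. Against both types, every optimal allocation is then a split. Put $d=y_A-y_B$. Her item switches from $B$ to $A$ at $d=4$ against the low type, and at $d=4+\delta$ against the high type.

Whenever she receives $A$, we have $d\ge4$ and hence $y_A\ge8$. Whenever she receives $B$, we have $d\le4+\delta$ and hence $y_B\ge4$. The payment formula gives the following payoffs.

| Her item | Against the low type | Against the high type |
|---|---|---|
| $A$ | $23-5=18$ | $23-8=15$ |
| $B$ | $20-3=17$ | $20-\min\{y_B,\,5-\delta/2\}\le16$ |

Her expected payoff is therefore at most the following amount, with equality if $y_B=4$.

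| $d<4$ | $d=4$ | $4<d<4+\delta$ | $d=4+\delta$ | $d>4+\delta$ |
|---|---|---|---|---|
| $16.5$ | $16.75$ | $17$ | $16.75$ | $16.5$ |

No grid bid falls in the middle column, and the proposed bid $(8,4)$ earns $16.75$.

The remaining grid bids have $y_A\le8$ and $y_B\le4-\delta$. Giving $ABC$ to the high type is then one of at most three optimal allocations, so she wins against that type with probability at most $2/3$. By (1), she then pays at least $8$ for $A$ or at least $4-\delta\ge3$ for $B$, and earns at most $17$. Against the low type she pays at least $4$ for $A$, so she earns at most $20$ with either item. Her expected payoff is at most

$$
\tfrac12\big(20+\tfrac23\cdot17\big)<16.75 .
$$

The proposed profile is thus a grid equilibrium. In the continuous game, bidder 1 can bid $(8+\delta/2,\,4)$ and earn $17$. She gains $1/4$, which is $1/100$ in the original units. ∎
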